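# A short proof of strong convergence for an explicit Halpern-type algorithm for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Muangchoo's theorem that the Halpern subgradient extragradient method with monotone adaptive step sizes converges strongly to the equilibrium nearest to its starting point. The problem is assumed solvable. The bi-function is pseudo-monotone, of Lipschitz type, weakly upper semicontinuous in the first variable, and convex and subdifferentiable in the second. The proof rests on one lower bound for a penalized distance to the starting point. It needs no preliminary bound on the iterates, no division into cases and no lemma of Maingé type. We make two corrections to the printed statement, both used tacitly in its original proof: the step size is never reset, and the Lipschitz-type inequality covers points outside the feasible set. Examples show that the theorem fails if either correction is omitted.

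**Keywords:** Equilibrium problem, Halpern iteration, subgradient extragradient method, strong convergence, penalization.

**2020 MSC:** 47J25, 47H09, 47J05.

## 1. Introduction

Let $\mathcal C$ be a non-empty closed convex set in a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal of $\mathcal C\times\mathcal C$. The associated *equilibrium problem* [3] is:

$$\text{find } u^*\in\mathcal C \text{ with } f(u^*,z)\ge 0 \text{ for all } z\in\mathcal C. \tag{EP}$$

We write $S$ for its solution set. Variational inequalities, convex programs and fixed point problems are special cases.

Tran et al. [16] adapted Korpelevich's extragradient method [10] to (EP), and Hieu et al. [8] gave a step size rule that requires no knowledge of Lipschitz-type constants. In infinite dimensions, the convergence guaranteed for these methods is weak. To obtain convergence in norm, Kraikaew and Saejung [11] and Hieu [7] combined the half-space construction of Censor et al. [4] with Halpern's step [6],

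$$u_{n+1}=\alpha_nu_0+(1-\alpha_n)t_n, \tag{1.1}$$

where $t_n$ is the output of an extragradient step from $u_n$. Muangchoo [13, Theorem 3.2] treated this combination with adaptive step sizes.

The difficulty is that $\|u_n-u^*\|$ need not decrease under (1.1). The arguments known to us handle it in three ways.

1. The proof in [13] first bounds the iterates and then distinguishes two cases, according to whether $\|u_n-u^*\|$ eventually decreases. It uses the lemmas of Xu [17] and Maingé [12], the convexity of $S$, and the variational characterization of the projection.
2. The case distinction can be moved into a lemma on real sequences, such as that of Saejung and Yotkaew [15]; see also Barros et al. [1, Lemma 3.1]. The argument closest to ours, by Khatibzadeh and Mohebbi [9, Theorem 2.3], is of this kind. As is customary in CAT(0) spaces [14], it keeps the squared distance to the anchor in the recursion and uses its weak lower semicontinuity. It still needs a bound on the iterates and the lemma of [15].
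3. The residual divided by $\alpha_n$ can be put into the error term of Xu's lemma; see, for example, Yao et al. [18] and the similar quotient in [5]. The quotient is usually paired with an inner product such as $\langle u_0-u^*,u_{n+1}-u^*\rangle$. This term has no sign, and it is controlled through a bound on the iterates and the characterization of the projection.

This raises a question: *can the case distinction and these preparatory steps all be removed?*

They can. We combine the distance term of the second approach with the quotient of the third, and study

$$p_n=\|t_n-u_0\|^2+\theta\,\frac{r_n}{\alpha_n},$$

where $r_n$ is the squared residual of the extragradient step and $\theta>0$ is a constant. Both summands are non-negative. A bound on $p_n$ along a subsequence therefore gives weak compactness and a vanishing residual at the same time. It follows that $\liminf p_n\ge\operatorname{dist}(u_0,S)^2$, which is exactly what the recursion for $\|u_n-u^*\|^2$ requires.

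The two devices are not ours. Neither is the one-step extragradient estimate [7, 8, 16], nor the closing product estimate, which is the elementary argument behind [17]. Our contributions are the following.

- We prove the convergence theorem, including the identification of the limit, from the definitions and three textbook facts about weak convergence.
- The proof does not use boundedness of $\{u_n\}$, the relation $\|u_{n+1}-u_n\|\to0$, convexity of $S$, the characterization of the projection, or the lemmas of [12, 15].
- We show that the statement printed in [13] needs two corrections, on which its proof already relies. They concern the step size rule and the domain of the Lipschitz-type inequality.

Section 2 gives the notation and hypotheses, and Section 3 the algorithm and the proof. Section 4 treats variational inequalities and fixed points. Section 5 contains the examples that justify the corrections.

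## 2. Preliminaries

The normal cone of $\mathcal C$ at $y\in\mathcal C$ is

$$N_{\mathcal C}(y)=\{v\in\mathcal H:\langle v,z-y\rangle\le0\ \ \forall z\in\mathcal C\}.$$

The subdifferential of $f(u,\cdot)$ at $y$ is

$$\partial_2f(u,y)=\{\omega\in\mathcal H: f(u,z)-f(u,y)\ge\langle\omega,z-y\rangle\ \ \forall z\in\mathcal H\}.$$

We write $\rightharpoonup$ for weak convergence and use three standard facts [2]. Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. We also use the following identities, valid for $a,b,c\in\mathcal H$ and $\alpha\in\mathbb R$:

$$2\langle a-b,b-c\rangle=\|a-c\|^2-\|a-b\|^2-\|b-c\|^2, \tag{2.1}$$

$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\big(\|b\|^2-\alpha\|a-b\|^2\big). \tag{2.2}$$

The next lemma is the usual proximal inequality.

**Lemma 2.1.** *Let $g:\mathcal H\to\mathbb R$ be convex, and let $t$ minimize $g+\frac12\|u-\cdot\|^2$ over a convex set $K$. Then $g(t)-g(z)\le\langle u-t,t-z\rangle$ for all $z\in K$.*

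*Proof.* Compare $t$ with $t+s(z-t)$ for $0<s<1$. Convexity of $g$ gives $g(t)-g(z)\le\langle u-t,t-z\rangle+\frac s2\|t-z\|^2$. Let $s\to0$. □

Our hypotheses on $f$ are as follows.

**(Φ1)** If $x,y\in\mathcal C$ and $f(x,y)\ge0$, then $f(y,x)\le0$.

**(Φ2)** There are $c_1,c_2>0$ such that, for all $y\in\mathcal C$ and $u,t\in\mathcal H$,
$$f(u,t)\le f(u,y)+f(y,t)+c_1\|u-y\|^2+c_2\|y-t\|^2 .$$

**(Φ3)** If $\{x_k\}\subset\mathcal C$ and $x_k\rightharpoonup q$, then $\limsup_k f(x_k,z)\le f(q,z)$ for all $z\in\mathcal C$.

**(Φ4)** For each $u\in\mathcal H$, the function $f(u,\cdot)$ is convex and subdifferentiable on $\mathcal H$.

Condition (Φ3) refers to weak convergence, which is how it is applied in [13]. Condition (Φ2) contains the first correction. In [13] it is printed for $u,t\in\mathcal C$ only, but it is needed at the iterates $u_n$ and $t_n$, which can leave $\mathcal C$ (see Example 5.1).

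## 3. Main results

**Algorithm 1** (Muangchoo [13])

**STEP 0:** Fix $u_0\in\mathcal C$, $\zeta_0>0$, $\mu\in(0,1)$, and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**STEP 1:** Let
$$y_n=\arg\min_{y\in\mathcal C}\Big\{\zeta_nf(u_n,y)+\tfrac12\|u_n-y\|^2\Big\}.$$
Stop if $y_n=u_n$.

**STEP 2:** Take $\omega_n\in\partial_2f(u_n,y_n)$ with $u_n-\zeta_n\omega_n-y_n\in N_{\mathcal C}(y_n)$, and let
$$\mathcal H_n=\{z\in\mathcal H:\langle u_n-\zeta_n\omega_n-y_n,z-y_n\rangle\le0\},$$
$$t_n=\arg\min_{y\in\mathcal H_n}\Big\{\zeta_nf(y_n,y)+\tfrac12\|u_n-y\|^2\Big\}.$$

**STEP 3:** Let $u_{n+1}=\alpha_nu_0+(1-\alpha_n)t_n$.

**STEP 4:** With
$$r_n=\|u_n-y_n\|^2+\|y_n-t_n\|^2,\qquad D_n=f(u_n,t_n)-f(u_n,y_n)-f(y_n,t_n),$$
let
$$\zeta_{n+1}=\begin{cases}\min\{\zeta_n,\ \mu r_n/(2D_n)\},& D_n>0,\\ \zeta_n,& D_n\le0.\end{cases}$$
Increase $n$ by one and return to Step 1.

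The second correction is in the last branch of Step 4, where Algorithm 1 of [13] prints $\zeta_0$. The value $\zeta_n$ is the intended one: that paper calls its rule monotone and uses $\zeta_n$ in both of its corollaries. With $\zeta_0$ the theorem is false (see Example 5.2).

**Remark 3.1.** Under (Φ4), the minimizers and $\omega_n$ exist by standard convex analysis [2]. The inclusion $\mathcal C\subset\mathcal H_n$ is just the definition of $N_{\mathcal C}(y_n)$. If the algorithm stops, Lemma 2.1 gives $f(u_n,z)\ge f(u_n,u_n)=0$ for all $z\in\mathcal C$, so $u_n\in S$. The theorem concerns infinite runs, and it also holds if the stopping test is ignored.

**Theorem 3.2.** *Suppose that (Φ1)–(Φ4) hold and $S\ne\emptyset$. Then every infinite sequence $\{u_n\}$ produced by Algorithm 1 converges strongly to $P_S(u_0)$, the unique point of $S$ nearest to $u_0$.*

*Proof.* Put $d=\operatorname{dist}(u_0,S)$. By (Φ3), $S$ is weakly sequentially closed. A weak cluster point of a minimizing sequence is therefore a point $u^*\in S$ with $\|u^*-u_0\|=d$. We show that $u_n\to u^*$ for any such point, which also proves its uniqueness.

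**(a) The one-step estimate.** By (Φ2), $D_n\le c\,r_n$ with $c=\max\{c_1,c_2\}$. Hence the non-increasing sequence $\{\zeta_n\}$ is bounded below by $\min\{\zeta_0,\mu/(2c)\}$, and

$$\zeta_n\to\zeta>0. \tag{3.1}$$

Put $\theta=(1-\mu)/2$. Step 4 and (3.1) give, for all large $n$,

$$2\zeta_nD_n\le\mu\frac{\zeta_n}{\zeta_{n+1}}\,r_n\le(1-\theta)r_n. \tag{3.2}$$

From now on we consider only such $n$. For $z\in\mathcal C\subset\mathcal H_n$ we have

$$\zeta_n\big[f(u_n,y_n)-f(u_n,t_n)\big]\le\zeta_n\langle\omega_n,y_n-t_n\rangle\le\langle u_n-y_n,y_n-t_n\rangle,$$

$$\zeta_n\big[f(y_n,t_n)-f(y_n,z)\big]\le\langle u_n-t_n,t_n-z\rangle .$$

The first line holds because $\omega_n\in\partial_2f(u_n,y_n)$ and $t_n\in\mathcal H_n$. The second is Lemma 2.1. The left sides add up to $-\zeta_n[D_n+f(y_n,z)]$. By (2.1), the right sides add up to $\frac12(\|u_n-z\|^2-\|t_n-z\|^2-r_n)$. With (3.2), this yields

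$$\|t_n-z\|^2+\theta r_n\le\|u_n-z\|^2+2\zeta_nf(y_n,z)\qquad\forall z\in\mathcal C. \tag{3.3}$$

**(b) The penalized distance.** Let $p_n=\|t_n-u_0\|^2+\theta r_n/\alpha_n$. We claim that

$$\liminf_{n\to\infty}p_n\ge d^2. \tag{3.4}$$

Suppose instead that $p_n\to\ell<d^2$ along a subsequence. Along it, $\{t_n\}$ is bounded and $r_n\le\alpha_np_n/\theta\to0$, so $y_n-t_n\to0$ and $u_n-t_n\to0$. Passing to a further subsequence, we may assume that $t_n$ and $y_n$ converge weakly to a common point $q\in\mathcal C$.

For each $z\in\mathcal C$ we have $\|t_n-z\|^2-\|u_n-z\|^2\to0$ along this subsequence. Thus (Φ3), (3.3) and (3.1) give $f(q,z)\ge\limsup f(y_n,z)\ge0$. Hence $q\in S$, and

$$d^2\le\|q-u_0\|^2\le\liminf\|t_n-u_0\|^2\le\ell,$$

which is a contradiction.

**(c) Convergence.** Let $a_n=\|u_n-u^*\|^2$. By (Φ1), $f(y_n,u^*)\le0$, so (3.3) gives $\|t_n-u^*\|^2\le a_n-\theta r_n$. By (2.2),

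$$\begin{aligned}a_{n+1}&=\alpha_nd^2+(1-\alpha_n)\big(\|t_n-u^*\|^2-\alpha_n\|t_n-u_0\|^2\big)\\ &\le(1-\alpha_n)a_n+\alpha_n\big[d^2-(1-\alpha_n)p_n\big].\end{aligned}$$

Fix $\varepsilon>0$. By (3.4) and $\alpha_n\to0$, the square bracket is at most $\varepsilon$ from some index $m$ on. For $n\ge m$ we then have

$$a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)\le\dots\le(a_m-\varepsilon)\prod_{k=m}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Therefore $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$, and $u_n\to u^*$. □

**Remark 3.3.** The two corrections serve only to secure (3.1), which the proof in [13] takes for granted after its inequality (3.12). Our argument thus applies unchanged to the printed algorithm under the printed form of (Φ2), for every run whose step sizes have a positive limit.

## 4. Applications

In this section the stopping test is ignored. For $\mathcal M:\mathcal H\to\mathcal H$, let $VI(\mathcal M,\mathcal C)$ be the set of $u\in\mathcal C$ such that $\langle\mathcal Mu,z-u\rangle\ge0$ for all $z\in\mathcal C$. This is the solution set of (EP) for

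$$f(u,y)=\langle\mathcal Mu,y-u\rangle. \tag{4.1}$$

For this bi-function $\omega_n=\mathcal Mu_n$, and the quantities in Algorithm 1 become

$$y_n=P_{\mathcal C}(u_n-\zeta_n\mathcal Mu_n),\qquad t_n=P_{\mathcal H_n}(u_n-\zeta_n\mathcal My_n),\qquad D_n=\langle\mathcal Mu_n-\mathcal My_n,t_n-y_n\rangle. \tag{4.2}$$

**Corollary 4.1.** *Let $\mathcal M$ be $L$-Lipschitz on $\mathcal H$, let (4.1) satisfy (Φ1) and (Φ3), and let $VI(\mathcal M,\mathcal C)\neq\emptyset$. Then the iterates of Algorithm 1 converge strongly to $P_{VI(\mathcal M,\mathcal C)}(u_0)$.*

*Proof.* Condition (Φ4) holds because $f(u,\cdot)$ is continuous and affine. Condition (Φ2) follows from
$$\langle\mathcal Mu-\mathcal My,t-y\rangle\le\tfrac L2\big(\|u-y\|^2+\|y-t\|^2\big).$$
Now apply Theorem 3.2. □

Next, let $\mathcal N:\mathcal C\to\mathcal C$ be a $\kappa$-strict pseudo-contraction with $0\le\kappa<1$, that is,

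$$\|\mathcal Nu-\mathcal Nv\|^2\le\|u-v\|^2+\kappa\|(u-\mathcal Nu)-(v-\mathcal Nv)\|^2\qquad\forall u,v\in\mathcal C.$$

Since the iterates can leave $\mathcal C$, we work with $\mathcal M=I-\mathcal NP_{\mathcal C}$.

**Corollary 4.2.** *If such a mapping $\mathcal N$ is weakly sequentially continuous and $\operatorname{Fix}(\mathcal N)\ne\emptyset$, then the iterates of Algorithm 1 for (4.1) converge strongly to $P_{\operatorname{Fix}(\mathcal N)}(u_0)$.*

*Proof.* On $\mathcal C$ the defining inequality reads
$$(1-\kappa)\|\mathcal Mu-\mathcal Mv\|^2\le2\langle\mathcal Mu-\mathcal Mv,u-v\rangle.$$
So $\mathcal M$ is monotone on $\mathcal C$, which gives (Φ1). The same inequality shows that $\mathcal N$ is Lipschitz on $\mathcal C$, so $\mathcal M$ is Lipschitz on $\mathcal H$. If $x_k\rightharpoonup q$ in $\mathcal C$, then monotonicity and weak continuity give

$$\langle\mathcal Mx_k,z-x_k\rangle\le\langle\mathcal Mx_k,z-q\rangle+\langle\mathcal Mq,q-x_k\rangle\to\langle\mathcal Mq,z-q\rangle,$$

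which is (Φ3). Every fixed point solves the variational inequality, and the test point $z=\mathcal Nu$ gives the converse. Corollary 4.1 now applies. □

## 5. Numerical illustrations

Both examples are computed exactly from (4.2), with $\mathcal H=\mathbb R$ and $f$ as in (4.1). In each, $y_n$ is interior to $\mathcal C$, so $\mathcal H_n=\mathbb R$.

**Example 5.1** (the Lipschitz-type inequality on $\mathcal C$ alone does not suffice). Let $\mathcal C=[0,\infty)$, $u_0=0$, $\zeta_0=2$, $\alpha_n=1/(n+2)$ and $\mu\in(0,1)$. For $n\ge1$ put

$$x_n=-\frac2{n+1},\qquad s_n=\frac54\mu^n,\qquad \mathcal Mx_n=\frac{x_n-1}{s_n},$$

and let $\mathcal Mu=u-1$ at all other points. Then $S=\{1\}$. Conditions (Φ1), (Φ3) and (Φ4) hold, and the inequality in (Φ2) holds for $u,y,t\in\mathcal C$.

The first iteration gives $y_0=2$, $t_0=-2$, $r_0=20$ and $D_0=8$, so $(u_1,\zeta_1)=(x_1,s_1)$. If $(u_n,\zeta_n)=(x_n,s_n)$, then

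$$y_n=1,\qquad t_n=x_n,\qquad r_n=2(x_n-1)^2,\qquad D_n=(x_n-1)^2/s_n,$$

and hence $(u_{n+1},\zeta_{n+1})=(x_{n+1},s_{n+1})$. Thus $u_n\to0\notin S$. Since $D_n>0$ throughout, the last branch of Step 4 plays no role.

**Example 5.2** (resetting the step size can destroy convergence). Let $\mathcal C=\mathbb R$ and $\mathcal Mu=\max\{-1,\min\{u,2\}\}$. This mapping is monotone and $1$-Lipschitz, so (Φ1)–(Φ4) hold, and $S=\{0\}$. Take $u_0=5$, $\zeta_0=3$, $\mu=9/13$ and any admissible $\{\alpha_n\}$. Use the printed rule, which sets $\zeta_{n+1}=\zeta_0$ when $D_n\le0$.

Table 1: The two alternating states in Example 5.2.

| $u_n$ | $\zeta_n$ | $y_n$ | $t_n$ | $r_n$ | $D_n$ | $u_{n+1}$ | $\zeta_{n+1}$ |
|---|---|---|---|---|---|---|---|
| in $[2,5]$ | $3$ | $u_n-6$ | $u_n+3$ | $117$ | $27$ | in $[5,8]$ | $3/2$ |
| in $[5,8]$ | $3/2$ | $u_n-3$ | $u_n-3$ | $9$ | $0$ | in $[2,5]$ | $3$ |

In each row, the interval given for $u_{n+1}$ contains both $t_n$ and $u_0=5$, and hence their convex combination. The run starts in the first row and alternates between the two. Therefore $u_n\ge2$ for all $n$, and $\{u_n\}$ does not converge to the solution.

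## 6. Conclusion

Under (Φ1)–(Φ4) and solvability of (EP), the strong convergence of Algorithm 1 follows from the standard estimate (3.3) and the lower bound (3.4). The single quantity $p_n$ does the work usually divided among a boundedness argument, a case analysis and the projection inequality. The results for variational inequalities and strict pseudo-contractions follow directly, and the examples show that neither correction to the printed statement can be dropped.
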